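# An $\tilde O(R^{13/4}k^{3/4})$-Approximation for Directed Steiner Networks with $k$ Pairs and Connectivity Requirements up to $R$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Directed Survivable Network problem we are given a directed graph with edge costs and $k$ pairs of vertices. Each pair asks for some number of edge-disjoint paths, at most $R$, and we seek a cheapest subgraph that meets all the requests. Serving the pairs one at a time gives a $k$-approximation. Charikar et al. obtained a ratio sublinear in $k$ for $R=1$ in 1997 and left larger requirements open. To our knowledge, no such ratio has since been published for general directed graphs, even for $R=2$. We give a randomized polynomial time algorithm with ratio $O(R^{13/4}k^{3/4}\log^5 n)$, where $n$ is the size of the instance. The graph, the nonnegative costs and the requirements are arbitrary, and $R$ is part of the input. The same bound holds for vertex-disjoint paths, for connectivity between sets, and for $k$ explicitly listed failure scenarios of fewer than $R$ edges each.

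## 1 Introduction

An instance of the Directed Survivable Network problem consists of a directed graph $G=(V,E)$, costs $c(e)\ge 0$, and pairs $\langle s_i,t_i\rangle$ of distinct vertices with positive integer requirements $r_i$, for $1\le i\le k$. A solution is a set of edges containing $r_i$ edge-disjoint paths from $s_i$ to $t_i$ for every $i$, and its cost is to be minimized. We write $R=\max_i r_i$ and $n=|V|+|E|+k$. In undirected graphs the problem has a 2-approximation [18]. In directed graphs, buying a minimum cost flow for each pair gives the trivial ratio $k$.

The case $R=1$ is well understood as a function of $k$. Charikar, Chekuri, Cheung, Dai, Goel, Guha and Li [6] obtained the ratio $O(k^{2/3}\log^{1/3}k)$. This was improved to $O(k^{1/2+\epsilon})$ in [7, 12], and a ratio of $O(|V|^{2/3+\epsilon})$ is also known [2]. A ratio of $o(\sqrt k)$ would refute the Strongish Planted Clique Hypothesis [23]. See [16] for a recent account.

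The last question raised in [6] is whether anything non-trivial can be done for larger requirements. Progress on it has mostly concerned the rooted case, in which all the $s_i$ coincide. Grandoni and Laekhanukit [15] gave an $O(k^\epsilon\log n)$-approximation for the rooted problem with $R=2$, using a decomposition into two trees that has no analogue for $R\ge3$. For larger $R$ there are rooted algorithms for shallow instances [20], quasi-bipartite graphs [5], and graphs with few Steiner vertices whose terminals have no outgoing edges [9]. Some dependence on $R$ is unavoidable. Extending work in [8], Liao, Chen, Laekhanukit and Zhang [21] show that under the hypothesis above the trivial ratio is optimal, up to a constant, when $R$ may exceed $k$.

We give a randomized polynomial time algorithm for the general problem with ratio
$$O(R^{13/4}\,k^{3/4}\log^5 n).$$
Neither the exponent of $k$ nor the exponent of the running time depends on $R$. For constant or polylogarithmic requirements the ratio is $k^{3/4}\,\mathrm{polylog}\,n$. In general it beats the trivial ratio once $k$ exceeds a constant times $R^{13}\log^{20}n$. We do not reach the exponent $1/2$ known for $R=1$.

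Several ingredients come from earlier work. Routes with private ends and a shared middle go back to the bunches of [6] and the junction trees of [7, 12]. Coordinating random choices at a middle vertex follows Dinitz and Krauthgamer [11]. Sampling against a small family of cuts is used in [2], and is applied to circulations in [14]. Our counting of shared paths is in the spirit of the bounds for online preservers [10, 3, 4], and its induction is modeled on Mader's [22]. What is new is a way of dealing with collisions among the paths of a pair. We use a relaxation that tolerates collisions, but confines the serious ones to a set of edges that few cuts can distinguish. We then solve it $R$ times.

Section 2 contains notation and three basic lemmas. Section 3 defines the relaxation and proves that it is feasible. Section 4 gives the algorithm, and Section 5 applies it to related problems.

## 2 Preliminaries

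Parallel edges are allowed, and each edge can be bought once. We assume that the instance is feasible, so $R\le n$. Let $L=\lceil\log_2 n\rceil$. For a vector $x$ on $E$ and $X\subseteq E$, write $c(x)=\sum_e c(e)x(e)$ and $x(X)=\sum_{e\in X}x(e)$. The set of edges leaving $U\subseteq V$ is $\delta(U)$.

The optimal cost $C_{OPT}$ is between 1 and $k$ times the largest cost of serving a single pair. The case $C_{OPT}=0$ is trivial. By trying $O(\log k)$ scalings of the costs, we may assume that
$$1/2\le C_{OPT}\le 1 .$$

For $x\ge0$, let $\mathrm{rnd}(x)$ be $\lfloor x\rfloor$ plus an independent Bernoulli variable of mean $x-\lfloor x\rfloor$. It is a sum of independent $0/1$ variables and has mean $x$. We use the Chernoff bounds in the following form. A sum of independent $[0,1]$ variables with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$. For $m'\ge m$, it is at least $2m'$ with probability at most $e^{-m'/3}$.

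**Definition 1** *A* routing *of value $r$ from $s$ to $t$ in a directed multigraph is a union of $r$ arc-disjoint simple paths from $s$ to $t$.*

The first lemma is minimum cost flow duality.

**Lemma 1** *Let $f$ be a routing of value $r$ from $s$ to $t$ that has minimum weight under arc weights $w\ge0$, and suppose $w(f)\le\Theta$. There is a function $\theta$ from the vertices to $[0,\Theta]$ such that*
$$\theta(q)-\theta(p)\ge w(pq)\ \text{ for arcs } pq\in f,\qquad \theta(q)-\theta(p)\le w(pq)\ \text{ for all other arcs}.$$
*For every $\lambda$, at most $r$ arcs of $f$ leave $U_\lambda=\{v:\theta(v)\le\lambda\}$, and none enters it.*

**Proof:** Reverse the arcs of $f$ and negate their weights. By optimality there is no negative cycle. Let $\theta(q)$ be $\Theta$ plus the least weight of a path, possibly empty, that ends at $q$. This lies in $[0,\Theta]$ and satisfies both inequalities. The last claim holds because $\theta$ never decreases along a path of $f$. ■

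**Lemma 2** *Let $\Gamma$ be a directed multigraph whose arcs go from a set $A_1$ to a disjoint set $A_2$ and are linearly ordered. Let $\Lambda\ge R$. Suppose every arc $e$ leaves some vertex set $U_e$ such that, among the arcs up to and including $e$, at most $R$ leave $U_e$ and at most $\Lambda$ enter it. Then the number of arcs is at most*
$$8\sqrt{R\Lambda|A_1||A_2|}+4R(|A_1|+|A_2|).$$

**Proof:** We may assume that both sides are nonempty. Give each vertex of $A_1$ the weight $\alpha=2R+2\sqrt{R\Lambda|A_2|/|A_1|}$, and each vertex of $A_2$ the weight $\beta=2R+2\sqrt{R\Lambda|A_1|/|A_2|}$. Then $\alpha\beta\ge4R\Lambda$, and the claimed bound is twice the total weight. A class of parallel arcs has at most $R$ members, by the hypothesis applied to its last member.

We show by induction on $|Y|$ that a vertex set $Y$ of weight $w(Y)$ induces at most $\max\{w(Y),\,2w(Y)-2\Lambda\}$ arcs. This is clear if it induces none. If some vertex has degree in $\Gamma[Y]$ at most its weight, delete it and apply induction.

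Otherwise let $e=ab$ be the last arc of $\Gamma[Y]$, and let $U=U_e$. At least $\alpha-R\ge\alpha/2$ arcs from $a$ end in $Y\cap U$, and they have at least $\alpha/(2R)$ distinct heads. Hence $w(Y\cap U)\ge\alpha\beta/(2R)\ge2\Lambda$. The arcs into $b$ show in the same way that $w(Y\setminus U)\ge2\Lambda$. By induction on the two sides, $\Gamma[Y]$ has at most $2w(Y)-4\Lambda+R+\Lambda\le 2w(Y)-2\Lambda$ arcs. ■

The next definition relaxes the property of being covered by the routings of $M$ pairs. Let $G+o$ be $G$ with a new vertex $o$, joined to and from every vertex by edges of cost zero.

**Definition 2** *A vector $u\ge0$ on $E$ is* $M$-narrow *if there is a circulation $y\ge0$ in $G+o$ such that:*

1. *$u(e)\le y(e)\le M$ for all $e\in E$, and $c(y)\le M$;*
2. *at most $RM$ units of $y$ pass through $o$;*
3. *for every $e\in E$ and each endpoint $v$ of $e$, the capacities $y$ support a flow of value $u(e)$ from $o$ to $v$.*

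**Definition 3** *For $H\subseteq E$ and $Y\subseteq V$, a* trace *of $H$ on $Y$ is a set $U\cap Y$, where $U\subseteq V$ and $|\delta(U)\cap H|<R$.*

Adding edges to $H$ can only remove traces. To count traces we use two known results.

*Splitting off* (Frank [13], Jackson [17]). In an Eulerian directed multigraph, for every arc $vq$ there is an arc $pv$ such that replacing the two by $pq$ preserves the edge-connectivity between all ordered pairs of vertices other than $v$.

*Cut counting* (Karger and Stein [19]). In a connected weighted undirected graph on $\nu$ vertices, for every integer $a\ge1$, at most $\nu^{2a}$ cuts have weight at most $a$ times the minimum.

**Lemma 3** *Let $M\ge1$. Suppose we are given a rational $M$-narrow vector $u$ and its circulation $y$. Let $Y$ be the set of endpoints of the edges with $u(e)>1/(6R)$. In polynomial time we can sample $H\subseteq E$, of expected cost $O(LRM)$, which with probability at least $1-n^{-3}$ has at most $n^{O(R^2M)}$ traces on $Y$.*

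**Proof:** Let $K=6R^2M$. The circulation $6Ry$ supports a unit flow from $o$ to each vertex of $Y$. Clear denominators, split off all vertices of $V\setminus Y$, discard loops, and scale back. This gives a circulation $j$ on $Y\cup\{o\}$ with three properties:

- It supports a unit flow from $o$ to each vertex of $Y$.
- At most $K$ units pass through $o$.
- For all distinct $p,q\in Y$ there are flows in $G$ from $p$ to $q$ of value $j(pq)$, and the sum of these flows is at most $6Ry$.

These are linear conditions of polynomial size, so we can compute such a $j$ together with its flows. Decompose the flows into simple paths $Q$ with weights $h_Q$, dropping cycles. Take $\mathrm{rnd}(\kappa h_Q)$ copies of each $Q$, where $\kappa$ is a large constant times $L$. Let $H$ be the union of the copies. Its expected cost is at most $6\kappa RM$.

For nonempty $W\subseteq Y$, let $\alpha(W)\ge1$ be the amount of $j$ that leaves $W$. The same amount enters $W$. So cut counting, applied to the underlying undirected graph, shows that at most $n^{2a}$ sets have $\alpha(W)\le a$. We claim that with probability at least $1-n^{-3}$:

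(i) every edge lies on at most $12\kappa RM$ copies;

(ii) whenever $\alpha(W)\ge2K$, at least $\kappa\alpha(W)/4$ copies go from $W$ to $Y\setminus W$.

Part (i) is a Chernoff bound for each edge. In (ii), the paths from $W$ to $Y\setminus W$ have weight at least $\alpha(W)-K\ge\alpha(W)/2$. So (ii) fails with probability at most $\sum_{a\ge1}n^{2(a+1)}e^{-\kappa a/16}$, which is small enough.

Now let $W=U\cap Y$ be a nonempty trace. Every copy from $W$ to $Y\setminus W$ uses an edge of $\delta(U)\cap H$. By (i) there are at most $12\kappa R^2M=2\kappa K$ such copies. By (ii), $\alpha(W)\le8K$, and only $n^{O(K)}$ sets satisfy this. ■

## 3 A Relaxation with Shared Paths

We first explain the difficulty. When $R=1$, a pair that must get from $a$ to $b$ can use any path from $a$ to $b$, so one path serves many pairs. When $R>1$, the shared path may contain an edge that the pair needs for another of its paths. Equivalently, pair $i$ must survive the failure of any set $X$ of fewer than $r_i$ edges, and the shared path may meet $X$.

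Our relaxation ignores such collisions, but records in a vector $u$ how heavily the shared paths use each edge. If $u$ is small on $X$, then the failure of $X$ does little harm. The algorithm buys and *marks* the edges where $u$ is large, and then solves the relaxation again with shared paths forbidden to use marked edges. An edge is marked only once. So for each $X$, one of $R$ rounds has $u$ small on all of $X$.

The price is that marked edges break a route into many legs, and the legs must still fit together after rounding. We will ensure this by a union bound over traces on the endpoints of the marked edges. For this reason $u$ is required to be narrow.

**Definition 4** *Let $D\subseteq E$ be a set of marked edges. The network $G_D$ has vertices $v^0,v^1,v^2$ for each $v\in V$, and the following arcs.*

- *Each edge $pq\notin D$ has two copies, $p^0q^0$ and $p^2q^2$.*
- *Each edge $pq\in D$ has one copy, $p^2q^0$.*
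- *Each $(a,b)\in V\times V$ has two* jumps*, $a^0b^1$ and $a^1b^2$. They are* trivial *if $a=b$.*

Between two marked edges, a path in $G_D$ thus follows unmarked edges, jumps to a *junction* $v^1$, jumps again, and follows unmarked edges.

Fix $\epsilon\in[1/n,1]$. For a sufficiently large absolute constant $C$, put
$$M=CR^3L^5/\epsilon^2,\qquad S=CR^3L^6/\epsilon .$$
The system $\mathrm{LP}(D)$ asks for nonnegative $f^i$, $g^{ab}$, $z_{ab}$ and $u$ satisfying the following conditions. Here $f^i(e)$ is the total flow of $f^i$ on the copies of $e$.

1. Each $f^i$ is a flow of value $r_i$ from $s_i^0$ to $t_i^2$ in $G_D$, with $f^i(e)\le1+u(e)$ for all $e\in E$. For $a\ne b$, it sends at most $z_{ab}$ on each of the two jumps of $(a,b)$.
2. For $a\neq b$, $g^{ab}$ is a flow of value $z_{ab}$ from $a$ to $b$ in $G$. The sum $g=\sum g^{ab}$ satisfies $g\le u$ and $c(g)\le S$.
3. For each $i$, $\sum_{e\notin D}c(e)f^i(e)\le C\epsilon L$.
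4. The vector $u$ is $M$-narrow and vanishes on $D$.

With variables for the circulation and flows of Definition 2, this is a linear system of polynomial size. It is essential that $M$ and $S$ do not depend on $D$, however finely $D$ cuts up the optimal solution.

**Theorem 1** *$\mathrm{LP}(D)$ is feasible for every $D\subseteq E$.*

**Proof:** In an optimal solution $F$, fix a routing $F_i$ of value $r_i$ for each pair. Call the paths of these routings *optimal paths*. We will make parts of the routings of a few selected pairs available to all pairs.

*Hubs and junctions.* For each $\sigma\in(0,1]$, fix a set $E_\sigma$ of $O(L/\sigma)$ edges that meets every subpath of an optimal path having cost at least $\sigma$. Such a set exists because there are at most $n^4$ subpaths, and an edge of $F$ drawn with probability proportional to its cost lies on a given one with probability at least $\sigma$.

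Deleting the edges of $D$ breaks the optimal paths into *pieces*, some of which may be single vertices. The *size* of a piece $P$ is the least power of two $\eta$ with $\eta\ge\max\{c(P),1/n\}$. There are $O(L)$ possible sizes, all at most 1. A pair has at most $2n$ pieces, so their sizes add up to at most 6.

Choose a junction on each piece $P$ of size $\eta$. If $c(P)\ge\eta/2$, take the tail of an edge of $E_{\eta/2}$ on $P$. Otherwise $\eta<2/n$, and we take any vertex of $P$. In both cases, the junctions of all pieces of size $\eta$ lie in a set of $O(L/\eta)$ vertices.

*Links.* A *link* is an arc between vertices of $G_D$, labeled with a path of $G$ between the corresponding vertices. Its cost is the cost of that path. A link from layer 0 to layer 1, or from layer 1 to layer 2, is a *trunk*. A link within layer 0 or within layer 2 is a *twig*. Each link is either *private* to one pair or *public*.

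The *network of pair $i$* consists of the copies of the marked edges, $R$ parallel copies of each trivial jump, all public links, and the private links of $i$. A routing of pair $i$ now means a routing of value $r_i$ from $s_i^0$ to $t_i^2$ in this network.

Initially no link is public. A piece from $p$ to $q$ with junction $v$ gives its pair two private trunks $p^0v^1$ and $v^1q^2$, labeled with its two parts. Both trunks inherit the size of the piece. Later we only split, discard or publish links. Hence the links originating from pair $i$ always have edge-disjoint labels in $F_i\setminus D$, and a trunk never costs more than its size.

*Phases.* Before phase $h=0,1,\dots$ the following holds for every pair.

> $(*)$ Its private trunks have total size at most $\mu_h=12\cdot2^{-h}$, and it has a routing whose twigs cost at most $2h\epsilon$ in total.

For $h=0$ the routing comes from $F_i$. We stop as soon as $\mu_h\le\epsilon$, which takes $O(L)$ phases. Otherwise put $\mu=\mu_h$ and $\phi=\epsilon/\mu$, and proceed as follows.

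First we trim every private trunk. For a trunk $v^1q^2$ of size $\eta$, let $b$ be the head of the last edge of $E_{\phi\eta}$ on its label. Split it into a trunk $v^1b^2$, still of size $\eta$, and a private twig $b^2q^2$. If there is no such edge, the whole label becomes a twig $v^2q^2$, reached by a trivial jump. Trunks $p^0v^1$ are trimmed symmetrically, at the tail of the first edge of $E_{\phi\eta}$. Twigs with empty labels are omitted. Each new twig costs less than $\phi\eta$. So, after dropping any cycles, every pair has a routing whose twigs cost at most $2h\epsilon+\phi\mu=(2h+1)\epsilon$.

Next we assign weights. A twig weighs its cost divided by $\phi$, a private trunk weighs its size, and all other arcs weigh zero. Every pair then has a routing of weight at most
$$\Theta=(2h+2)\mu .$$

As long as some pair has a minimum weight routing whose private trunks have total size more than $\mu/2$, we *select* that pair. The private links on that routing become public, and its other private links are discarded. When no such pair remains, each of the other pairs takes a minimum weight routing and discards its private links that are not on it.

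All these routings have weight at most $\Theta$, so their twigs cost at most $\phi\Theta=(2h+2)\epsilon$. This establishes $(*)$ for $h+1$. A selected pair has no private links left, so it is never selected again.

**Lemma 4** *The number $m$ of pairs selected in a phase is $O(R^3L^5/(\epsilon\mu))$.*

**Proof of Lemma 4:** Assume $m\ge1$, and let $f_1,\dots,f_m$ be the routings of these pairs in order of selection. Fix $j$. Apply Lemma 1 to $f_j$, in its network just before it is selected, to obtain $\theta$.

For $l<j$, the routing $f_l$ lies in this network and has weight at most $\Theta$. The increases of $\theta$ along $f_l$ add up to at most $\Theta$ on arcs outside $f_j$, and to at most $R\Theta$ on arcs of $f_j$. The net change along each path of $f_l$ is at least $-\Theta$. Therefore the decreases of $\theta$ along $f_l$ add up to at most $(2R+1)\Theta\le3R\Theta$.

Put $\Lambda=12R^2m\Theta/\mu=O(R^2mL)$. Call a level $\lambda$ *bad* if more than $\Lambda$ of the trunks published earlier in this phase enter $U_\lambda$. The integral over $\lambda$ of the number of such trunks is at most $3R\Theta m$. So the bad levels have measure at most $\mu/(4R)$.

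A private trunk of $f_j$ of size $\eta$ leaves $U_\lambda$ for an interval of levels of length at least $\eta$. Call the trunk *good* if one of these levels is not bad. At most $R$ arcs of $f_j$ leave any $U_\lambda$, so the private trunks of $f_j$ that are not good have total size at most $\mu/4$. The good ones therefore have total size at least $\mu/4$.

Take a good trunk of $f_j$ and a level $\lambda$ that witnesses this. Consider all trunks published by the first $j$ selections of the phase.

- At most $R$ of them leave $U_\lambda$. Indeed, a trunk published earlier has weight zero, so by Lemma 1 it can leave $U_\lambda$ only if it belongs to $f_j$.
- At most $\Lambda$ of them enter $U_\lambda$, because $\lambda$ is not bad and no arc of $f_j$ enters.

Thus Lemma 2 applies to the good trunks of any one size $\eta$ between any two consecutive layers, ordered by time of selection with ties broken arbitrarily. One side of this graph consists of $O(L/\eta)$ junctions. Because of the trimming, the other consists of $O(L/(\phi\eta))$ endpoints of edges of $E_{\phi\eta}$. Multiplying the bound of Lemma 2 by $\eta$ and summing over the $O(L)$ graphs gives
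$$\frac{m\mu}{4}\;\le\;O(L^2)\left(\sqrt{\frac{R^3mL}{\phi}}+\frac R\phi\right).$$
Hence $m=O\big(R^3L^5/(\phi\mu^2)+RL^2/(\phi\mu)\big)$. The lemma follows since $\phi\mu=\epsilon$ and $\mu\le12$. ■

The values $\mu_h$ decrease geometrically and exceed $\epsilon$ in every phase. So at most $M$ pairs are selected in all. The trunks published in one phase cost at most $m\mu=O(R^3L^5/\epsilon)$, so all public trunks together cost at most $S$.

We can now write down a solution of $\mathrm{LP}(D)$. Let $u(e)$ be the number of public links whose label contains $e$. Let $z_{ab}$ be the number of public trunks whose label goes from $a$ to $b$, and let $g^{ab}$ be the sum of those labels. Condition 2 holds.

To obtain $f^i$, take the final routing of pair $i$. Replace each public trunk by a jump, each twig by its label in its own layer, and each private trunk by its label (in layer 0 or 2) and a trivial jump. A marked edge is used at most once. An unmarked edge $e$ is used by at most one private link and at most $u(e)$ public twigs. This gives Condition 1. Condition 3 follows from $(*)$, since now $\mu_h\le\epsilon$ and $h=O(L)$.

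Finally, close each optimal path of each selected pair into a cycle through $o$, and let $y$ be the sum of these cycles. For $e\in E$, $y(e)$ counts the selected pairs with $e\in F_i$, so $u(e)\le y(e)\le M$. Also $c(y)\le M$, and there are at most $RM$ cycles. The $y(e)$ cycles through $e$ carry $y(e)$ units from $o$ to either endpoint of $e$. So $u$ is $M$-narrow. No label contains a marked edge, so Condition 4 holds. ■

## 4 Directed Survivable Network Problem

Let $N=C'R^3ML$, where $C'$ is a sufficiently large absolute constant. The algorithm is given in Figure 1. It maintains the set $D$ of marked edges and a set $B\supseteq D$ of bought edges.

> 1. $D\leftarrow\emptyset$; $B\leftarrow\emptyset$.
> 2. **repeat** the following round $R$ times:
>    - (a) Solve $\mathrm{LP}(D)$. Decompose each $g^{ab}$ into simple paths $Q$ with weights $g_Q>0$, dropping cycles.
>    - (b) **for** each $v\in V$ and each power of two $\tau\in[1/(8n),R]$, perform $\mathrm{rnd}(N\tau)$ independent *trials at $(v,\tau)$*. In a trial, draw $\xi_Q=\mathrm{rnd}(g_Q/\tau)$ for every $Q$ that starts or ends at $v$, and add $Q$ to $B$ if $\xi_Q\ge1$.
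>    - (c) $D'\leftarrow\{e:u(e)>1/(6R)\}$. Sample $H$ by Lemma 3.
>    - (d) $D\leftarrow D\cup D'$; $B\leftarrow B\cup D'\cup H$.
> 3. **for** each $i$, find a cheapest routing of value $r_i$ from $s_i$ to $t_i$ in $G$, treating the edges of $B$ as free.
> 4. **return** the union of these routings.

Figure 1: Algorithm $\mathcal A(\epsilon)$

The output is always feasible. The work lies in showing that Step 3 is cheap. To do so we define, for each round and each pair $i$, a vector $p^i$ of *credits* on the edges. Credits are used only in the analysis.

Decompose $f^i$ into weighted simple paths of $G_D$, called *routes*, dropping cycles. Deleting the marked edges breaks a route into *legs*. Cut each leg at its junction into an *in-half* and an *out-half*, both carrying the weight of the route. A half consists of one jump and a path of unmarked edges, which we call its *own edges*.

Next we substitute paths for the jumps. A half of weight $\omega$ that jumps from $a$ to $b\neq a$ is replaced by one half for each path $Q$ of $g^{ab}$, with weight $\omega g_Q/z_{ab}$. To treat trivial jumps in the same way, associate with each of them a separate empty path $Q$ with $g_Q=R$, and let the trials at that vertex draw $\xi_Q$ for it as well. Condition 1 gives the following property.

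> $(**)$ For each $Q$, the in-halves of pair $i$ that use $Q$ have total weight at most $g_Q$, and so do the out-halves.

In every trial at $(v,\tau)$, a half with junction $v$, path $Q$ and weight $\omega$ earns the credit $\omega\xi_Q/(Ng_Q)$. Let $p^i(e)$ be the total credit earned in the round by the halves that have $e$ as an own edge. For each of the $O(L)$ values of $\tau$, a half earns its weight in expectation. So by Condition 3,
$$\mathbb E\,[c(p^i)]=O(\epsilon L^2). \tag{1}$$

**Lemma 5** *Fix a round and the outcome of all earlier rounds, and suppose that the trace bound of Lemma 3 held in each earlier round. With probability at least $1-n^{-3}$, the following is true after Step 2(b) for all $i$, $X\subseteq E$ and $U\subseteq V$. If*

- *$|X|<r_i$ and $u(e)\le1/(6R)$ for all $e\in X$, and*
- *$s_i\in U$, $t_i\notin U$ and $\delta(U)\cap B\subseteq X$,*

*then $p^i(\delta(U)\setminus X)\ge(r_i-|X|)/3200$.*

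**Proof:** Let $Z$ be the set of endpoints of the marked edges, and let $B_0$ be the set $B$ at the start of the round. Each earlier round contributes one set $Y$ to $Z$, and $B_0$ has at most $n^{O(R^2M)}$ traces on that set. So $B_0$ has at most $n^{O(R^3M)}$ traces on $Z$.

Consider $i,X,U$ that satisfy the hypotheses with $B_0$ in place of $B$. This is a weaker condition, and it does not depend on the current trials. Put $\Delta=r_i-|X|\ge1$. Call an in-half *useful* if it starts in $U$ and neither its own edges nor its path $Q$ meet $X$. Call an out-half useful if it ends outside $U$ and likewise avoids $X$.

Legs start in $Z\cup\{s_i\}$ and end in $Z\cup\{t_i\}$. Usefulness therefore depends only on the triple $(i,X,U\cap Z)$, and there are $n^{O(R^3M)}$ such triples. Fix one. Let $\alpha_v$ and $\beta_v$ be the weights of the useful in-halves and out-halves with junction $v$, and let $m_v=\min\{\alpha_v,\beta_v,R\}$.

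By Condition 1, the routes that use a copy of an edge of $X$ have weight at most $|X|+u(X)$. On any other route no marked edge leaves $U$, because $D\subseteq B_0$. So such a route has a leg that starts in $U$ and ends outside it, and we choose one such leg. The chosen legs have total weight between $\Delta-u(X)$ and $R$.

By $(**)$, the in-halves whose path $Q$ meets $X$ have total weight at most $g(X)\le u(X)$. The same holds for the out-halves. Since $u(X)\le1/6$, we get
$$\sum_v m_v\;\ge\;\Delta-3u(X)\;\ge\;\Delta/2 .$$
Ignore the vertices with $m_v<1/(4n)$, which lose at most $1/4$ from this sum. For every other $v$, let $\tau_v$ be the power of two in $(m_v/2,m_v]$. Then $\tau_v\in[1/(8n),R]$ and $\sum_v\tau_v\ge\Delta/8$.

Say that a trial at $(v,\tau_v)$ *succeeds* if the useful in-halves earn at least $1/(2N)$ in it, and the useful out-halves do too. By $(**)$, $N$ times the credit of the useful in-halves has the form $\sum_Q\gamma_Q\xi_Q$ with $0\le\gamma_Q\le1$. Its mean is $\alpha_v/\tau_v\ge1$, so it is at least $1/2$ with probability at least $1-e^{-1/8}$. The out-halves use different paths and are independent of the in-halves. A trial thus succeeds with probability at least $(1-e^{-1/8})^2>1/100$.

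The number of successes is a sum of independent indicators with mean at least $N\Delta/800$. It is at least $N\Delta/1600$, except with probability $e^{-N/6400}$. By the choice of $N$, this holds for all triples at once with probability at least $1-n^{-3}$.

Now let $i,X,U$ be as in the statement, and take a successful trial at $(v,\tau_v)$. Suppose $v\notin U$. A useful in-half that earns credit in this trial is a walk from $U$ to $v$ avoiding $X$. It therefore contains an edge of $\delta(U)\setminus X$. This edge is not in $B$, whereas the path $Q$ of the half was bought. So it is an own edge of the half. If $v\in U$, the same argument applies to the useful out-halves. In both cases the trial adds at least $1/(2N)$ to $p^i(\delta(U)\setminus X)$. Summing over the successes proves the lemma. ■

**Theorem 2** *There is a randomized polynomial time algorithm for the Directed Survivable Network problem that always returns a feasible solution and, with high probability, has ratio $O(R^{13/4}k^{3/4}\log^5n)$.*

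**Proof:** Let $\epsilon$ be the least power of two that is at least $R^{9/4}k^{-1/4}L^3$. If $\epsilon>1$, the trivial ratio $k<k\epsilon$ suffices. Otherwise $\epsilon\in[1/n,1]$, and we run $\mathcal A(\epsilon)$. Every system $\mathrm{LP}(D)$ is feasible by Theorem 1, and $N$ is polynomial in $n$. So the running time is polynomial.

With probability at least $1-2R/n^3\ge7/8$, the conclusions of Lemmas 3 and 5 hold in every round. Assume that they do. Let $p^i_\rho$ be the credits of pair $i$ in round $\rho$, and define capacities
$$x^i(e)=\begin{cases}1 & \text{if } e\in B,\\ \min\{1,\;3200\sum_\rho p^i_\rho(e)\} & \text{otherwise,}\end{cases}$$
where $B$ has its final value.

We claim that $x^i(\delta(U))\ge r_i$ whenever $s_i\in U$ and $t_i\notin U$. Let $X$ be the set of edges of $\delta(U)$ with $x^i(e)=1$. We may assume $|X|<r_i$. The sets $D'$ of the $R$ rounds are pairwise disjoint, because $u$ vanishes on edges that are already marked. As $|X|<R$, some round $\rho$ has $D'\cap X=\emptyset$. In that round $u\le1/(6R)$ on $X$. Moreover $\delta(U)\cap B\subseteq X$. So Lemma 5 gives
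$$x^i(\delta(U))\;\ge\;|X|+3200\,p^i_\rho(\delta(U)\setminus X)\;\ge\;r_i .$$

Thus $x^i$ supports a flow of value $r_i$ from $s_i$ to $t_i$. Since $x^i\le1$, the integrality of minimum cost flows shows that pair $i$ pays at most $3200\sum_\rho c(p^i_\rho)$ in Step 3. The output therefore costs at most
$$c(B)+3200\sum_{i,\rho}c(p^i_\rho). \tag{2}$$

It remains to bound the unconditional expectation of (2). In one round, Step 2(b) buys $O(NL\,g_Q)$ copies of each $Q$ in expectation, at a total cost of $O(NLS)$. The set $D'$ costs at most $6R\,c(u)\le6RM$, and $H$ has expected cost $O(LRM)$. Together with (1), the expectation of (2) is
$$O\!\left(R\,(NLS+k\epsilon L^2)\right)=O\!\left(R\left(\frac{R^9L^{13}}{\epsilon^3}+k\epsilon L^2\right)\right)=O(R^{13/4}k^{3/4}L^5).$$
By Markov's inequality and $C_{OPT}\ge1/2$, a run achieves the stated ratio with probability at least $1/2$. We return the best of $O(L)$ runs. ■

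## 5 Related Problems

Theorem 2 gives the ratio $O(R^{13/4}k^{3/4}\log^5n)$ for each of the following problems in general directed graphs.

**Rooted and Subset Connectivity:** Connecting a root to each of $k$ terminals by $R$ edge-disjoint paths is a special case. So is making $k$ terminals pairwise $R$-edge-connected, since it is enough to connect one fixed terminal to and from each of the others.

**Vertex-Disjoint Paths:** Replace each vertex $v$ by a free edge $v^{in}v^{out}$, with incoming edges attached to $v^{in}$ and outgoing edges to $v^{out}$. Use the pairs $\langle s_i^{out},t_i^{in}\rangle$. Edge-disjoint paths then correspond to internally vertex-disjoint paths.

**Connectivity Between Sets:** Suppose demand $i$ asks for $r_i$ edge-disjoint paths from a set $S_i$ to a disjoint set $T_i$. Add a new source with $r_i$ parallel free edges to each vertex of $S_i$. Attach a new sink to $T_i$ in the same way.

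**Explicit Failure Scenarios:** In the bulk-robust model [1] we are given $k$ triples $(s_i,t_i,X_i)$, where $X_i\subseteq E$ and we assume $|X_i|<R$. For each $i$, the solution must contain a path from $s_i$ to $t_i$ that avoids $X_i$. We use padding, as in [8]. Subdivide each edge $e=pq$ into a path $p,e^-,e^+,q$ whose first edge carries the whole cost. Add a new source $s_i'$ with free edges to $s_i$ and to $e^-$ for each $e\in X_i$. Add a new sink $t_i'$ with free edges from $t_i$ and from $e^+$ for each $e\in X_i$. Require $|X_i|+1$ edge-disjoint paths from $s_i'$ to $t_i'$.

All edges out of $s_i'$ must be used, so $|X_i|$ of these paths occupy the edges $e^-e^+$ with $e\in X_i$. The remaining path goes from $s_i$ to $t_i$ and avoids $X_i$. Conversely, any such path can be completed by the free paths $s_i',e^-,e^+,t_i'$.

## 6 Conclusions

For requirements up to $k^{o(1)}$, and ignoring factors polylogarithmic in $n$, the best exponent of $k$ is now at most $3/4$. Under the hypothesis of [23] it is at least $1/2$. We do not know where the truth lies. Our entire loss in the exponent comes from the factor $N$ in the union bound over traces, since balancing $S$ against $k\epsilon$ alone would give $1/2$. We have not tried to optimize the power of $R$. It would be interesting to determine the largest $\gamma$ for which requirements up to $k^\gamma$ still allow a polynomial improvement on the trivial ratio. Theorem 2 gives one, up to logarithmic factors, for every $\gamma<1/13$.
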